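\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Hnull}{\mathcal H_0}
\newcommand{\G}{\mathcal G}
\newcommand{\barPhi}{\overline\Phi}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{How much independence does the knockoff+ threshold need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The knockoff+ threshold controls the false discovery rate (FDR) when, given the magnitudes and the nonnull scores, the null signs are independent fair coins. Recent counterexamples rule out several familiar substitutes for this assumption. We determine how much of it is needed.

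Exact control needs all of it. For marginally symmetric nulls we prove a converse to the Barber--Cand\`es theorem: if the threshold stays valid at every level when the scores are reweighted and pooled with independent hypotheses, then the null signs are conditionally independent and fair.

Approximate control needs very little. Suppose that the null signs among $m$ hypotheses are only conditionally $k$-wise independent. At nominal level $q$, the worst FDR over all $m$ is one for $k=1$, has order $q\log(1/q)$ for $k=2,3$, and has order $q$ for $k\ge4$. As $k$ grows, the worst inflation factor converges to $3/2$ and not to one. The inflation disappears at a sharp scale: the FDR is uniformly at most $q+o(1)$ if and only if $k/\log\log m\to\infty$. The proof shows that this much independence determines the probability that a random walk crosses an arbitrary boundary.
\end{abstract}

\begin{center}
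\textit{Keywords}: False discovery rate, Knockoff+, Mirror procedures, Sign flips, Limited independence, Boundary crossing.
\end{center}

\section{Introduction}

A knockoff or mirror procedure gives each hypothesis a signed score. Signals tend to have large positive scores, and a null score is as likely to be negative as positive. The procedure lowers a cutoff as far as it can while the negative scores beyond the cutoff remain few compared with the positive ones. Barber and Cand\`es \cite{bc} proved that this rule, the knockoff+ threshold, controls the false discovery rate (FDR) \cite{bh} in finite samples.

Their proof asks a great deal of the scores. Once the magnitudes and the signal scores are fixed, all the null signs must be mutually independent fair coins. Knockoff variables are built to have this property \cite{bc,cfjl}. The same threshold is now also applied to scores from data splitting and conditional randomization \cite{dai,du,lc}, which generally lack it.

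Zhang \cite{zhang} recently showed how much can go wrong. The FDR can be far above its target under positive regression dependence, under any fixed positive Gaussian equicorrelation, and for exchangeable uncorrelated scores. Each example removes one candidate replacement for the sign-flip assumption. They do not tell us whether some other replacement works, or how the guarantee weakens as independence is withdrawn. We therefore ask:
\begin{quote}
How much independence among the null signs is necessary, and how much is sufficient, for the knockoff+ threshold to control the FDR?
\end{quote}
The answer depends on the guarantee that is wanted. An exact guarantee tolerates no dependence at all. An approximate guarantee depends only on the joint laws of very small groups of signs.

\subsection{A first look at the results}

Our first result is a converse to the knockoff theorem. Take \emph{any} score vector whose nulls are marginally symmetric but do not have conditional sign flips. Theorem~\ref{thm:converse} reweights it and pools it with independent hypotheses, two operations that preserve sign flips, so that the FDR exceeds the nominal level $q$. This works for every sufficiently small $q$, and for dependence of either sign and of any order. Copies of one correlated pair of signs break the guarantee at every $q$.

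We then suppose that any $k$ of the null signs are conditionally independent and fair. With $m$ hypotheses, the conditions in the following table are necessary and sufficient.
\begin{center}
\begin{tabular}{lll}
\hline
Uniform guarantee & Independence needed & \\
\hline
$\FDR\to0$ as $q\to0$, for all $m$ & $k\ge2$ & Theorem~\ref{thm:low}\\
$\FDR\le Cq$, for all $m$ & $k\ge4$ & Theorem~\ref{thm:low}\\
$\FDR\le q+o(1)$ as $m\to\infty$ & $k/\log\log m\to\infty$ & Theorem~\ref{thm:transition}\\
$\FDR\le q$, under reweighting and pooling & full independence & Theorem~\ref{thm:converse}\\
\hline
\end{tabular}
\end{center}
Between the second and third rows there is a plateau. The best constant $C$ converges to $3/2$ as $k\to\infty$ (Theorem~\ref{thm:plateau}). At $q=0.1$, for example, the FDR can exceed $0.14$ however large a fixed $k$ is.

\subsection{Relationship with earlier work}

Most finite-sample results without exact sign flips bound the odds of one sign given \emph{all} the other scores. This approach is due to Barber, Cand\`es and Samworth \cite{bcs} and is developed in \cite{du,lc,zhang}. Zhang also gives a total-variation bound. Under $k$-wise independence each sign can be a function of the others, and these bounds can be vacuous. The lower bound in \cite{bcs} uses a testing procedure built for the purpose, and the counterexamples in \cite{lc,zhang} use particular distributions. Theorem~\ref{thm:converse} concerns the knockoff+ threshold itself and every distribution.

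The constant $3/2$ should be distinguished from the bound $1.93$ of Katsevich and Sabatti \cite{ks}, which concerns independent signs and an arbitrary cutoff. For the Benjamini--Hochberg procedure, the order $q\log(1/q)$ appears in Su's linking theorem \cite{su}, and recent dimension-free results under Gaussian dependence include \cite{lei,sg}.

Asking for the order of independence that an algorithm needs is standard in computer science \cite{pt}. Random walks with $k$-wise independent steps are studied in \cite{bkr,nar}, and the difference between three and four already appears in \cite{nar}. Limited independence approximately determines the probability of a halfspace \cite{bgp,dgjsv}. The extensions to several halfspaces in \cite{dkn,gowz} require $k$ to grow polynomially with their number. A boundary crossing is a union of $m$ halfspaces, and Theorem~\ref{thm:crossing} shows that $k\gg\log\log m$ suffices for it. We use sandwiching polynomials \cite{bazzi} and smoothing \cite{dkn} from this literature, together with discretization at the Pickands scale \cite{pickands} and an argument of Nazarov \cite{nazarov}.

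\section{The threshold as a boundary crossing}
\label{sec:walk}

Let $W_1,\ldots,W_m$ be the scores and $\Hnull$ the set of true nulls. Put $N_+(t)=\#\{j:W_j\ge t\}$ and $N_-(t)=\#\{j:W_j\le-t\}$. At level $q\in(0,1)$, a nonzero observed magnitude $t$ \emph{passes} if
\[
 1+N_-(t)\le qN_+(t).
\]
The knockoff+ threshold $\widehat t$ is the smallest passing magnitude, or $\infty$ if there is none, and the procedure rejects $\{j:W_j\ge\widehat t\}$. The false discovery proportion (FDP) is the fraction of rejections that are null, with $0/0=0$, and $\FDR=\E(\FDP)$. The mirror threshold for $p$-values is the case $W_j=1/2-P_j$ \cite{zhang}.

Let $\G$ be generated by all the magnitudes and all the nonnull scores. For $A\subseteq\Hnull$, define
\[
 \beta_A=\E\Bigl\{\prod_{j\in A}\operatorname{sign}(W_j)\Bigm|\G\Bigr\}.
\]
We call a law on $\{\pm1\}^n$ \emph{$k$-wise independent} if any $k$ or fewer coordinates are independent and fair. Such a law agrees with the uniform law $\nu$ on the mean of every polynomial of degree at most $k$.

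\begin{definition}[Sign flips of order $k$]
The scores have \emph{sign flips of order $k$} if, given $\G$, the signs of the nonzero null scores are $k$-wise independent. Equivalently, $\beta_A=0$ almost surely whenever $1\le|A|\le k$. They have \emph{full sign flips} if this holds for every $k$.
\end{definition}

Let $F_{k,m}(q)$ be the supremum of the FDR over all problems with at most $m$ hypotheses and sign flips of order $k$. Put $F_k(q)=\sup_mF_{k,m}(q)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Condition on $\G$. Let $S_1,S_2,\ldots$ be the nonzero null signs in order of decreasing magnitude, with ties broken by index, and set
\[
 D_n=S_1+\cdots+S_n,\qquad V_n^\pm=\frac{n\pm D_n}{2},\qquad M_n=\frac{V_n^+}{1+V_n^-}.
\]
Each candidate cutoff defines a prefix of the ordered scores. A prefix containing $n$ nulls passes exactly when $D_n$ is large enough. For example, if its other members are $s$ positive signals, the condition is
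\begin{equation}
 D_n\ge\frac{(1-q)n+2-2qs}{1+q}.
 \label{eq:boundary}
\end{equation}
Hence there are $\G$-measurable numbers $b_n\in\mathbb R\cup\{\infty\}$ such that the number of nulls with $|W_j|\ge\widehat t$ is $\tau=\max\{n:D_n\ge b_n\}$, where $\max\varnothing=0$. The passing inequality gives
\begin{equation}
 \FDP\le\min(1,qM_\tau).
 \label{eq:ratio}
\end{equation}
When convenient, we extend the walk by independent coins and put $b_n=\infty$ at the added times.

We need two facts about this walk. The first is a convex form of the martingale argument in \cite{bc}. Let $L$ be the length of the initial run of positive signs in an infinite sequence of fair coins. Thus $\Prb(L=g)=2^{-g-1}$ for $g\ge0$, and $\E L=1$.

\begin{lemma}[Independent signs]
\label{lem:convex}
Let $S_1,\ldots,S_N$ be independent and fair, and let $\sigma=\max\{n\le N:D_n\ge b_n\}$ for a fixed boundary. Then $\E h(M_\sigma)\le\E h(L)$ for every nondecreasing convex $h$.
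\end{lemma}

\begin{proof}
Both $\sigma$ and $L_N=\max\{n\le N:V_n^-=0\}$ are stopping times for the reverse filtration $\mathcal F_n$ generated by $D_n,\ldots,D_N$. When $V_n^-\ge1$, exchangeability gives
\[
 \E(M_{n-1}\mid\mathcal F_n)=\frac{V_n^+}{n}\,\frac{V_n^+-1}{1+V_n^-}+\frac{V_n^-}{n}\,\frac{V_n^+}{V_n^-}=M_n.
\]
So $M_{n\vee L_N}$ is a reverse martingale with final value $L_N$. Since $M_n=n$ for $n\le L_N$, we have $M_\sigma\le M_{\sigma\vee L_N}=\E(L_N\mid\mathcal F_\sigma)$. Apply Jensen's inequality.
\end{proof}

\begin{lemma}[Maximal inequalities]
\label{lem:max}
If the signs are $k$-wise independent with $k\ge4$, then for $N,\ell\ge1$ and $t,\delta>0$,
\begin{align}
 \Prb\Bigl(\max_{n\le N}|D_n|\ge t\sqrt N\Bigr)&\le Ce^{-c\min(t^2,k)},\label{eq:max}\\
 \Prb(|D_n|\ge\delta n\text{ for some }n\ge N)&\le C\delta^{-4}N^{-2},\label{eq:lln}\\
 \E\sup_{n>\ell}|M_n-1|&\le C\ell^{-1/2}.\label{eq:bulk}
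\end{align}
\end{lemma}

\begin{proof}
We use the usual dyadic decomposition. Let $p$ be even with $4\le p\le k$. A sum of $2^j$ signs has $L^p$ norm at most $\sqrt{p2^j}$. The largest absolute sum over the dyadic intervals of that length in $[1,N]$ therefore has norm at most
\[
 (N/2^j)^{1/p}\sqrt{p2^j}\le\sqrt{pN}\,(2^j/N)^{1/4}.
\]
Each $D_n$ uses at most one interval of each length, so $\|\max_{n\le N}|D_n|\|_p\le C\sqrt{pN}$. Markov's inequality, with $p$ a small multiple of $\min(t^2,k)$, gives \eqref{eq:max}. Taking $p=4$ and summing over the ranges $[2^jN,2^{j+1}N]$ gives \eqref{eq:lln}.

If $M_n\ge x>1$, then $n\ge x$ and $D_n/n\ge(x-1)/(x+1)$. By \eqref{eq:lln},
\[
 \Prb\Bigl(\sup_{n>\ell}M_n>x\Bigr)\le\min\Bigl\{1,\ C\Bigl(\frac{x+1}{x-1}\Bigr)^4(\ell\vee x)^{-2}\Bigr\}.
\]
The integral over $x>1$ is at most $C\ell^{-1/2}$. In the other direction, $1-M_n\le2(1+|D_n|)/n$, and integrating \eqref{eq:lln} gives the same bound.
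\end{proof}

\section{Exact control requires independent signs}
\label{sec:converse}

A single distribution can satisfy $\FDR\le q$ by accident, for instance because it has too few hypotheses to allow a rejection. A converse must therefore consider the distribution in different surroundings. We allow only operations that knockoff theory already permits.

A \emph{rearrangement} of $W$ is formed in two steps. First append finitely many signals with score $+1$, and finitely many nulls whose scores are fair $\pm1$ coins, independent of each other and of $W$. Then multiply each score by a positive $\G$-measurable weight. In particular, neither the added signals nor the weights use the null signs. If $W$ has full sign flips, so does every rearrangement.

\begin{theorem}[A converse to the knockoff+ guarantee]
\label{thm:converse}
Suppose that $\Prb(W_j>0)=\Prb(W_j<0)$ for each null $j$. Then every rearrangement of $W$ satisfies $\FDR\le q$ at every level $q$ if and only if $W$ has full sign flips.

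More precisely, let $A$ be a minimal nonempty set of nulls for which $\beta_A$ is not almost surely zero, and put $k=|A|$. Then
\begin{equation}
 \liminf_{q\downarrow0}\ \sup_{\text{rearrangements}}\frac{\FDR}{q}\ge1+\frac{\E|\beta_A|}{(k+1)2^{k+1}}.
 \label{eq:converse}
\end{equation}
\end{theorem}

\begin{proof}
Sufficiency is the theorem of \cite{bc}; it also follows from \eqref{eq:ratio} and Lemma~\ref{lem:convex}. We prove \eqref{eq:converse} with a design that has no slack under independence and can respond to dependence of either sign.

Put $u=k+2$ and append $u+n$ coins. Choose the weights so that the scores appear in this order of decreasing magnitude:
\begin{enumerate}
\item $\lceil1/q\rceil$ signals;
\item $u$ nulls, chosen below, with signs $S=(S_1,\ldots,S_u)$;
\item further signals, bringing their total to $\lceil(u-1)/q\rceil$;
\item $n$ of the coins, and then all remaining scores.
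\end{enumerate}
Let $q(m+u+n+1)<1$. A prefix that contains the first group and ends before the third passes exactly when it has no negative score. A prefix that contains the third group passes exactly when it has at most $u-2$ negative scores. The last passing prefix cannot end strictly inside a group of signals.

Let $V$ count the positive entries of $S$. If $V\le1$, then $\FDP/q\to\ind\{S_1=1\}$ as $q\downarrow0$. If $V\ge2$, the selection continues until just before the $(V-1)$th negative coin. This coin is among the $n$ with probability tending to one, and in an infinite sequence it is preceded by $V-1$ positive coins on average. Let $q\downarrow0$ and then $n\to\infty$. The conditional mean of $\FDP/q$, given $\G$ and $S$, has lower limit at least
\[
 f(S)=\frac{2V-1}{u-1}+r(S).
\]
Here $r(S)=0$ if $V\ge2$, $r(S)=1/(u-1)$ if $V=0$, and $r(S)=\ind\{i=1\}-1/(u-1)$ if $S_i$ is the only positive entry. The values of $r$ sum to zero, so $\E_\nu f=1$.

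For a set $P$ of $k$ positions, write $\widehat f(P)=\E_\nu\{f(S)\prod_{i\in P}S_i\}$. If $k\ge2$, the linear term does not contribute, and
\[
 \widehat f(P)=(-1)^k2^{-k-1}\Bigl(\frac{k}{k+1}-\ind\{1\in P\}\Bigr).
\]
Thus $P=\{1,\ldots,k\}$ and $P=\{2,\ldots,k+1\}$ give coefficients of opposite signs, each of size at least $2^{-k-1}/(k+1)$.

On $\{\beta_A\ne0\}$, put the scores in $A$ at the positions $P$ for which $\beta_A\widehat f(P)>0$, and fill the other two positions with coins. On $\{\beta_A=0\}$, use only coins. This choice is $\G$-measurable. By minimality of $A$, the conditional density of $S$ with respect to $\nu$ is $1+\beta_A\prod_{i\in P}S_i$. Hence $\E\{f(S)\mid\G\}=1+\beta_A\widehat f(P)$, which gives \eqref{eq:converse}.

If $k=1$, then $\widehat f(\{1\})=5/8$. Put the score in position one when $\beta_A>0$, and otherwise use only coins. Marginal symmetry gives $\E\beta_A=0$, so $\E f(S)=1+(5/16)\E|\beta_A|$. This is larger than required.
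\end{proof}

In general, the level at which failure is shown depends on the distribution. For pairwise dependence, replication removes this restriction.

\begin{proposition}[Any correlated pair fails at every level]
\label{prop:pair}
Let $(S,S')$ be fair signs with $\E(SS')=\beta\ne0$, and fix $q\in(0,1)$. For even $n$ there is a problem with deterministic magnitudes and signals, whose $3n$ null signs are $n/2$ independent copies of $(S,S')$ and $2n$ independent coins, such that
\[
 \FDR\ge q+\{1+o(1)\}\frac{q|\beta|}{\sqrt{2\pi(2+\beta)n}}.
\]
\end{proposition}

\begin{proof}
Divide the ordered nulls into three segments of length $n$. Fill the first segment with consecutive pairs if $\beta<0$, and the second if $\beta>0$. Use coins elsewhere. Put $s=\lceil(1-q)n/(2q)\rceil$ positive signals before all the nulls, and $s$ more after the second segment.

The first two segment sums, divided by $\sqrt n$, converge to independent centered normal variables $\xi_1,\xi_2$. Their variances satisfy $v_2-v_1=|\beta|$ and $v_1+v_2=2+\beta$. With $a=(1-q)/(1+q)$, the boundary \eqref{eq:boundary} is $a(i-n)+O(1)$ for $i<2n$ and $a(i-2n)+O(1)$ for $i\ge2n$. The third segment minus the drift $a$ has a tight maximum. Donsker's theorem therefore shows that $(\tau/n,D_\tau/\sqrt n)$ converges in law to $(1,\xi_1)$ on $\{\xi_1+\xi_2<0\}$ and to $(2,\xi_1+\xi_2)$ on its complement.

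The whole list passes with probability $O(1/n)$. Otherwise the last passing prefix is followed by a negative null, so $qN_+(\widehat t)<V_\tau^-+2$ and
\[
 \sqrt n\,(\FDP-q)\ge\sqrt n\,(D_\tau-2)/N_+(\widehat t).
\]
The right side is bounded in $L^2$, because $N_+(\widehat t)\ge s$. It converges in law to $2q\xi_1+q(\xi_2-\xi_1)\ind\{\xi_1+\xi_2>0\}$, whose mean is $q(v_2-v_1)/\sqrt{2\pi(v_1+v_2)}$.
\end{proof}

A Gaussian pair with correlation $\rho$ has $\beta=(2/\pi)\arcsin\rho$. Widely separated scales impose any given ordering with probability close to one. Thus every $\rho\ne0$, including a negative one, gives a Gaussian counterexample at every level, with no null correlated with more than one other score.

\section{Two, three and four signs at a time}
\label{sec:low}

We next ask how large the failure can be. Zhang \cite{zhang} shows that uncorrelated scores can have FDR near one. Covariances of the signs, computed \emph{given $\G$}, behave differently: they yield a bound that does not depend on $m$. Write $\log_+x=\max(0,\log x)$.

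\begin{theorem}[Second and fourth moments]
\label{thm:low}
Let $\Lambda\ge1$. If $\E(D_n^2\mid\G)\le\Lambda n$ for all $n$, then
\[
 \FDR\le8\Lambda q\Bigl(1+\log_+\frac1{8\Lambda q}\Bigr).
\]
If $\E(D_n^4\mid\G)\le3\Lambda^2n^2$ for all $n$, then $\FDR\le16\Lambda q$. Moreover, $F_1(q)=1$, $F_4(q)\le16q$, and
\[
 \frac q{16}\log_2\frac2q\le F_3(q)\le F_2(q)\le8q\Bigl(1+\log_+\frac1{8q}\Bigr).
\]
\end{theorem}

\begin{proof}
Suppose that $M_n\ge x\ge8$. Then $n\ge x$ and $V_n^-\le n/8$. Choose $N=2^j\lceil x\rceil$ with $N\le n<2N$. Since $V_N^-\le N/4$, we have $D_N\ge N/2$. Summing Markov's inequality over $j\ge0$ bounds $\Prb(\max_nM_n\ge x)$ by $8\Lambda/x$ under the first assumption and by $(8\Lambda/x)^2$ under the second. Both upper bounds follow from
\[
 \FDR\le q\int_0^{1/q}\Prb\Bigl(\max_nM_n\ge x\Bigr)\,dx.
\]
Sign flips of orders two and four give the respective assumptions with $\Lambda=1$.

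For $F_1$, take $J$ consecutive all-null blocks, each with one independent fair sign shared by its members. Let each block have size at least $(1+N)/q$, where $N$ is the total size of the earlier blocks. Any positive block forces a rejection, so $\FDR\ge1-2^{-J}$.

For $F_3$, put $s=\lceil1/q\rceil$ signals before $2^J$ nulls, where $J=\lfloor\log_2(1/q)\rfloor$. Let $\zeta,\zeta_0,\ldots,\zeta_{J-1}$ be independent fair signs. If $i-1$ has binary digits $a_j$, set $S_i=\zeta\prod_j\zeta_j^{a_j}$. This Hadamard construction is three-wise independent. The first $2^j$ signs are all positive with probability $2^{-j-1}$, so the initial positive run $L'$ has mean at least $(J+2)/4$. Since $L'\le s\le2/q$, we have $\FDP\ge L'/(L'+s)\ge qL'/4$.
\end{proof}

\section{The factor $3/2$ and the $\log\log m$ transition}
\label{sec:transition}

One might now expect $F_k(q)$ to approach $q$ as $k$ grows. It does not. Define
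\[
 \Psi(q)=q+\sum_{g\ge2}2^{-g-1}\Bigl(\frac{g}{g+\lceil1/q\rceil-2}-q\Bigr).
\]
Every summand is positive, because $\lceil1/q\rceil<2/q$. Direct summation gives $\Psi(0.1)>0.14$, and dominated convergence gives $\Psi(q)/q\to3/2$ as $q\downarrow0$.

\begin{theorem}[The plateau]
\label{thm:plateau}
For all $k\ge4$ and $q\in(0,1)$,
\[
 \Psi(q)\le F_k(q)\le\Bigl(\frac32+\frac C{\sqrt k}\Bigr)q.
\]
Consequently, $\lim_{k\to\infty}\sup_qF_k(q)/q=3/2$. The lower bound persists when $k_m=o(\log\log m)$, in the sense that $\liminf_mF_{k_m,m}(q)\ge\Psi(q)$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $\sigma$ be the last crossing up to time $k$. Either $\tau=\sigma$ or $\tau>k$, so
\[
 M_\tau\le\max(1,M_\sigma)+\sup_{n>k}|M_n-1|.
\]
The first $k$ signs are independent. Lemma~\ref{lem:convex} gives $\E\max(1,M_\sigma)\le\E\max(1,L)=3/2$. Now use \eqref{eq:ratio} and \eqref{eq:bulk}.
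\end{proof}

\noindent\emph{Proof idea for the lower bound.}
A long rejection list has FDP close to $q$. A short one has FDP close to $qL$, which equals $q$ only on average. The dependence should therefore produce a short list when $L$ is large and a long list otherwise. We give the procedure many unlikely chances to produce a long list. A rapidly oscillating change of density suppresses each chance without changing any moment of degree at most $k$. We apply this change only when the first two null signs are positive. Appendix~\ref{app:lower} gives the complete proof.

\medskip
There is room for about $\log m$ such chances. Each is a deviation of order $\sqrt{\log\log m}$ standard deviations, and its overshoot has order $1/\sqrt{\log\log m}$. Moments of degree $k$ resolve a distribution only to scale $1/\sqrt k$. Comparing the two scales suggests the following result.

\begin{theorem}[The exact order of independence]
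\label{thm:transition}
Fix $q\in(0,1)$ and positive integers $k_m$. Then
\[
 \limsup_{m\to\infty}F_{k_m,m}(q)\le q
 \quad\Longleftrightarrow\quad
 \frac{k_m}{\log\log m}\longrightarrow\infty.
\]
When this condition holds, $F_{k_m,m}(q)\le\{1+o(1)\}q$ uniformly in $q$.
\end{theorem}

No assumption is made on the number, strength or signs of the signals. The boundary $(b_n)$ is therefore uncontrolled, and sufficiency rests on a comparison that is uniform over boundaries.

\begin{theorem}[Crossing an arbitrary boundary]
\label{thm:crossing}
Let $k=k_m\le m$ satisfy $k/\log\log m\to\infty$, and put $\ell=\lfloor k/2\rfloor$. Let $E=\{D_n\ge b_n\text{ for some }\ell<n\le m\}$. Then
\[
 \E_\mu(f\ind_E)-\E_\nu(f\ind_E)\longrightarrow0,
\]
uniformly over $k$-wise independent laws $\mu$ on $\{\pm1\}^m$, boundaries $(b_n)$, and functions $f=f(S_1,\ldots,S_\ell)$ with values in $[0,1]$.
\end{theorem}

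\noindent\emph{Proof idea.}
We replace the boundary by separated checkpoints, spaced according to its local height. Any bounded set of checkpoints involves only a few disjoint sums of signs. Polynomial approximation determines their joint exceedance probability up to a small \emph{relative} error. An operator bound controls all moments of the number of exceeded checkpoints, and the method of moments then determines the probability that this number is zero. Appendix~\ref{app:crossing} gives the complete proof.

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Necessity is proved in Appendix~\ref{app:lower}. For sufficiency we may take $k_m\le m$. Condition on $\G$, let $\mu$ be the law of the ordered signs, and let $\sigma$ be the last crossing up to time $\ell$. By \eqref{eq:bulk}, under both $\mu$ and $\nu$,
\[
 \E M_\tau=\Prb(E)+\E(M_\sigma\ind_{E^c})+O(\ell^{-1/2}).
\]
Fix an integer $K\ge1$. The variable $M_\sigma$ depends on the first $\ell$ signs, so it has the same law under $\mu$ and $\nu$. Lemma~\ref{lem:convex} gives $\E(M_\sigma-K)_+\le\E(L-K)_+=2^{-K}$. Apply Theorem~\ref{thm:crossing} with $f=1$ and with $f=\min(M_\sigma,K)/K$, and then let $K\to\infty$. This gives
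\[
 \E_\mu M_\tau\le\E_\nu M_\tau+o(1)\le1+o(1),
\]
uniformly in the boundary. Finally use \eqref{eq:ratio}.
\end{proof}

The bounds also apply when independence of order $k$ holds only approximately. For a function $h$ on $\{\pm1\}^n$, write $\widehat h(A)=\E_\nu(h\prod_{i\in A}S_i)$. The next lemma and the correction built from it follow the duality argument of O'Donnell and Zhao \cite{oz}.

\begin{lemma}[A bounded correction]
\label{lem:dual}
For every $h$ there is a function $g$ with $\widehat g(A)=\widehat h(A)$ for all $|A|\le k$ and $\|g\|_\infty\le3^k\{\sum_{|A|\le k}\widehat h(A)^2\}^{1/2}$.
\end{lemma}

\begin{proof}
For a polynomial $P$ of degree at most $k$, Bonami's inequality states that $\|P\|_4\le3^{k/2}\|P\|_2$ \cite[Chapter~9]{od}. Together with $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, it gives $\|P\|_2\le3^k\|P\|_1$. The functional $P\mapsto\E_\nu(hP)$ therefore has at most the stated norm on this subspace of $L^1(\nu)$. Extend it by the Hahn--Banach theorem.
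\end{proof}

\begin{corollary}[Arbitrary sign laws]
\label{cor:approx}
For any score vector, put $\chi_k=(\sum_{1\le|A|\le k}\beta_A^2)^{1/2}$, where $A\subseteq\Hnull$. Then
\[
 \FDR\le(1+3^k\E\chi_k)\,F_{k,m}(q).
\]
\end{corollary}

\begin{proof}
Given $\G$, let $1+h$ be the density of the nonzero null signs, and put $\varepsilon=3^k\chi_k$. With $g$ from Lemma~\ref{lem:dual}, the function $(1+h+\varepsilon-g)/(1+\varepsilon)$ is a $k$-wise independent density. It is at least $(1+h)/(1+\varepsilon)$. Hence $\E(\FDP\mid\G)\le(1+\varepsilon)F_{k,m}(q)$.
\end{proof}

\section{Implications and discussion}

For the Benjamini--Hochberg procedure, independence can be relaxed to positive regression dependence with no change in the guarantee. Theorem~\ref{thm:converse} shows that the knockoff+ threshold has no comparable relaxation. Among marginally symmetric laws, full sign flips form the largest valid class that is closed under reweighting and independent pooling.

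The size of the failure is a separate matter. The leave-one-out approach asks whether all the other scores can predict a null sign. Our results show that even perfect prediction can be asymptotically harmless. Large failures require conditional dependence within pairs of signs, or conditional bias in single signs. Dependence of order above $\log\log m$ has no first-order effect.

These are worst-case statements. The violations in Section~\ref{sec:converse} can be small, and the construction behind the plateau needs very many hypotheses. We have not optimized the constants in Theorem~\ref{thm:low}, and the proof of Theorem~\ref{thm:crossing} gives no explicit rate. When $k$ is proportional to $\log\log m$, we prove strict inflation but do not identify its exact size.

\appendix

\section{The lower bounds in Theorems~\ref{thm:plateau} and \ref{thm:transition}}
\label{app:lower}

Fix $q$, and suppose that $k/\log\log m\to\gamma\in[0,\infty)$ along a sequence of values of $m$. Increasing $k$ only shrinks the class, so we may assume $k\to\infty$. Put $\theta=6\gamma/(1+6\gamma)<1$. We show that, for every $\lambda>0$,
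\begin{equation}
 \liminf_mF_{k,m}(q)\ge q-\tfrac34qe^{-\lambda}+e^{-\theta\lambda}\{\Psi(q)-q\}.
 \label{eq:lower}
\end{equation}
For large $\lambda$, the right side exceeds $q$. This proves necessity in Theorem~\ref{thm:transition}. If $\gamma=0$, it tends to $\Psi(q)$ as $\lambda\to\infty$, which completes Theorem~\ref{thm:plateau}.

\medskip\noindent\emph{Blocks and signals.}
Put $J=\lfloor\sqrt{\log m}\rfloor$. Divide the ordered nulls into blocks $0,\ldots,J$ with sizes
\[
 n_j=\lceil\sqrt m\rceil\lceil\log m\rceil^j,\qquad N_j=n_0+\cdots+n_j.
\]
Let $U_j$ be the sum of the signs in block $j$ divided by $\sqrt{n_j}$. Write $\barPhi$ for the standard normal upper tail, and define $x$ by $J\barPhi(x)=\lambda$. Then $x^2\sim\log\log m$.

Place $s_0=\lceil1/q\rceil-2$ positive signals first. After block $j\ge1$, add positive signals until their total is the largest integer $s_j$ for which the boundary \eqref{eq:boundary} at $N_j$ is at least $x\sqrt{n_j}$. For large $m$ these totals increase, the problem has $m^{1/2+o(1)}$ hypotheses, and $s_j\le(1-q)N_j/(2q)$. With $a=(1-q)/(1+q)$, the boundary satisfies
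\[
 x\sqrt{n_j}\le b_{N_j}<x\sqrt{n_j}+1,\qquad b_n=b_{N_j}+a(n-N_j)\quad(N_j\le n<N_{j+1}).
\]
If $\tau\ge N_1$, the procedure selects at least $\tau/2$ nulls and at most $(1-q)\tau/(2q)$ signals, so $\FDP\ge q$. If $\tau<N_1$ and block zero begins with a positive run of length $g\ge2$, then that run passes and $\FDP\ge g/(g+s_0)$.

\medskip\noindent\emph{An oscillating density.}
Put $\omega=\sqrt{6k}$ and $\varepsilon=e^{-k/5}$. On a block of size $n$ with normalized sum $U$, each Fourier coefficient of $e^{\mathrm i\omega U}$ of degree $r$ has squared modulus $p^r(1-p)^{n-r}$, where $p=\sin^2(\omega/\sqrt n)$. For large $m$, their total over degrees at most $k$ is
\[
 \Prb\{\operatorname{Bin}(n,p)\le k\}\le\exp\{k-(1-e^{-1})np\}\le e^{-2.6k}.
\]
Apply Lemma~\ref{lem:dual} to $h=(1-\varepsilon)\cos\{\omega(U-x)\}$. The correction $\widetilde h$ satisfies $\|\widetilde h\|_\infty\le3^ke^{-1.3k}\le\varepsilon$. Hence $1-h+\widetilde h$ is the density of a $k$-wise independent law $\widetilde\nu$.

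Let $x'=x\pm2/x^2$. Cram\'er's moderate deviation theorem gives $\nu(U\ge z)/\barPhi(z)\to1$ uniformly for $0\le z\le n^{1/7}$. Thus $J\nu(U\ge x')\to\lambda$. Also, under $\nu$ and given $U\ge x'$, the variable $x(U-x)$ converges to a standard exponential variable $\xi$. Since $\omega^2/x^2\to6\gamma$ and $\E\cos(t\xi)=1/(1+t^2)$,
\[
 J\widetilde\nu(U\ge x')\longrightarrow\lambda\Bigl(1-\frac1{1+6\gamma}\Bigr)=\theta\lambda.
\]
These limits are uniform over the blocks.

\medskip\noindent\emph{The joint law.}
Give block zero the uniform law. Conditionally on it, let the other blocks be independent, with law $\widetilde\nu$ if $S_1=S_2=1$ and law $\nu$ otherwise. They are $k$-wise independent given block zero, so the whole vector is $k$-wise independent.

With probability tending to one, for every $1\le j\le J$,
\[
 |D_{N_{j-1}}|\le\sqrt{n_j}/x^2,\qquad
 \max_{n\ge N_j}\{D_n-D_{N_j}-a(n-N_j)\}\le m^{1/8}.
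\]
Indeed, Chebyshev's inequality and \eqref{eq:lln} bound the total failure probability by $CJx^4/\log m+CJa^{-4}m^{-1/4}$. On this event,
\[
 \max_{j\ge1}U_j\ge x+2/x^2\ \Longrightarrow\ \tau\ge N_1\ \Longrightarrow\ \max_{j\ge1}U_j\ge x-2/x^2.
\]
Given any fixed initial run length $g$, the probability of $\{\tau<N_1\}$ therefore tends to $e^{-\lambda}$ if $g<2$ and to $e^{-\theta\lambda}$ if $g\ge2$. The two bounds on the FDP now give \eqref{eq:lower}.\qed

\section{Proof of Theorem~\ref{thm:crossing}}
\label{app:crossing}

\subsection{One sum of signs}

For a given $n$, write $T(s)=\nu(D_n\ge s)$ and $\mathsf p(s)=\nu(D_n=s)$.

\begin{lemma}[Sandwiching with relative error]
\label{lem:one}
For every $\kappa>0$ there is $K$ with the following property. Let $R\ge1$ and $n>d\ge KR^2$, and let $s\le R\sqrt n$ be in the support of $D_n$. There are polynomials $P^\pm$ of degree at most $d$ such that $P^-\le\ind_{[s,\infty)}\le P^+$ on $\mathbb R$ and
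\[
 \E_\nu(P^+-P^-)(D_n)\le\kappa T(s).
\]
In particular, $\mathsf p(s)\le\kappa T(s)$.
\end{lemma}

\begin{proof}
Take $K\ge36$. We first find a polynomial weight $w\ge0$ such that
\begin{equation}
 w(y)\mathsf p(y)\le CR\,T(s)/\sqrt n\quad\text{for all }y,
 \qquad T(s)\ge ce^{-9R^2}.
 \label{eq:weight}
\end{equation}
If $s\le0$, take $w=1$. Suppose that $s\ge1$. The decrement
\[
 \log\frac{\mathsf p(y)}{\mathsf p(y+2)}=\log\frac{n+y+2}{n-y}
\]
increases with $y$ and is at most $8y/n$ for $1\le y\le n/2$. Define $t$ by $(1+2/s)^{2t}=\mathsf p(s)/\mathsf p(s+2)$, so that $0<t\le4s^2/n\le4R^2$. Log-concavity gives
\[
 |y/s|^{2t}\mathsf p(y)\le\mathsf p(s),\qquad
 \max_y\mathsf p(y)\le(1+2/s)^{ts}\mathsf p(s)\le e^{2t}\mathsf p(s).
\]
Put $i=\lfloor t\rfloor$ and $w(y)=(y/s)^{2i}$. The geometric mean of these two bounds, with exponents $i/t$ and $1-i/t$, gives $w\mathsf p\le e^2\mathsf p(s)$. Each point $s+2v$ with integer $0\le v\le\sqrt n/R$ has mass at least $e^{-24}\mathsf p(s)$. Thus $T(s)\ge c\,\mathsf p(s)\sqrt n/R$. Together with $\max\mathsf p\ge c/\sqrt n$, this proves \eqref{eq:weight}.

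We can write $\ind_{[s,\infty)}=wg$, where
\[
 g(y)=\ind\{y\ge s\}-\int\ind\{y\ge v\}\,\varrho(dv)
\]
and $\varrho=-d(1/w)$ is a measure on $[s,\infty)$ of mass at most one. Beurling's construction \cite{vaaler} gives entire functions $\psi^\pm$ of exponential type $2\pi$ such that, on $\mathbb R$,
\[
 \psi^-\le\ind_{[0,\infty)}\le\psi^+,\qquad \psi^+(u)-\psi^-(u)=\Bigl(\frac{\sin\pi u}{\pi u}\Bigr)^2.
\]
They are bounded by two, so Bernstein's inequality bounds their $j$th derivatives by $2(2\pi)^j$.

Choose an even $j\in[d/4,d/2]$; then $2i\le j$. Put $\Omega=c_0\sqrt{j/n}$, with $c_0\le1$ a small constant, and define
\[
 g^\pm(y)=\psi^\pm\{\Omega(y-s)\}-\int\psi^\mp\{\Omega(y-v)\}\,\varrho(dv).
\]
Then $g^-\le g\le g^+$ and $\sum_{y\in\mathbb Z}(g^+-g^-)(y)\le C/\Omega$. Let $Q^\pm$ be the Taylor polynomial of $g^\pm$ at zero of degree $j-1$, and set
\[
 P^\pm(y)=w(y)\{Q^\pm(y)\pm4(2\pi\Omega y)^j/j!\}.
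\]
By Taylor's theorem these polynomials sandwich the indicator, and their degrees are at most $2j\le d$. By \eqref{eq:weight},
\[
 \E_\nu(P^+-P^-)(D_n)\le\frac{CR\,T(s)}{\Omega\sqrt n}+\frac{16(2\pi\Omega)^j}{j!}\E_\nu\{w(D_n)D_n^j\}.
\]
Since $\E_\nu D_n^p\le(pn)^{p/2}$ for even $p$, the last expectation is at most $(8j/i)^i(2jn)^{j/2}\le(Cjn)^{j/2}$, with the first factor omitted if $w=1$. For small $c_0$, the second term is therefore at most $16e^{-d/4}$. The total is at most $C(K^{-1/2}+e^{9-K/4})T(s)$, as required. Finally, continuity gives $P^-(s)\le0$, while $P^+(s)\ge1$. This bounds the atom at $s$.
\end{proof}

\subsection{A bounded number of disjoint sums}

\begin{lemma}[Increasing events]
\label{lem:few}
For every $r$ and $\varepsilon>0$ there is $K$ with the following property. Let $\mu$ be $k$-wise independent, with $k\ge KR^2$ and $R\ge1$. If $U$ is an increasing event in the sums of $r$ disjoint blocks of signs, then
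\[
 |\mu(U)-\nu(U)|\le\varepsilon\nu(U)+8re^{-R^2/2}.
\]
\end{lemma}

\begin{proof}
Put $d=\lfloor k/r\rfloor$, let $\gamma\in(0,1/4)$ be small, and use Lemma~\ref{lem:one} with $\kappa=\gamma^2$. We divide the range of each block sum into cells. For a block of size $n\le d$, use single points. Their indicators are polynomials of degree at most $d$ in the signs.

For $n>d$, start with $s_0=-n$. Let $s_{i+1}$ be the smallest support point with $T(s_{i+1})\le(1-\gamma)T(s_i)$, and continue as long as such a point exists below or at $R\sqrt n$. Call the cells $[s_i,s_{i+1})$ regular and the final half-line exceptional. The bound on atoms gives
\begin{equation}
 (1-2\gamma)T(s_i)\le T(s_{i+1})\le(1-\gamma)T(s_i).
 \label{eq:cells}
\end{equation}
The same bound and Hoeffding's inequality show that the exceptional cell has $\nu$-probability at most $4e^{-R^2/2}$. By Lemma~\ref{lem:one}, its $\mu$-probability is at most $8e^{-R^2/2}$.

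Subtracting the polynomials for the two endpoints sandwiches the indicator of a regular cell between polynomials $p^\pm$. By \eqref{eq:cells}, their mean gap is at most $2\gamma$ times the probability of the cell. The indicator of a product of regular cells lies between
\[
 \prod_ap_a^+-\sum_a(p_a^+-p_a^-)\prod_{b\ne a}p_b^+
 \qquad\text{and}\qquad\prod_ap_a^+.
\]
Both have degree at most $k$, and the blocks are independent under $\nu$. So the probabilities of this box under $\mu$ and $\nu$ have ratio $1+O_r(\gamma)$.

Let $X^\uparrow$ and $X^\downarrow$ be the vectors of block sums rounded to the largest and smallest support points of their regular cells, with exceptional values unchanged. Then $\{X^\downarrow\in U\}\subseteq U\subseteq\{X^\uparrow\in U\}$. By \eqref{eq:cells}, rounding changes each one-dimensional upper tail by a factor between $1-2\gamma$ and $(1-2\gamma)^{-1}$. The sections of $U$ are upper half-lines. Rounding one block at a time thus shows that both outer events have $\nu$-probability $\{1+O_r(\gamma)\}\nu(U)$. Outside the exceptional cells they are unions of boxes. Choosing $\gamma$ small completes the proof.
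\end{proof}

\subsection{Separated Gaussian checkpoints}

Let $B$ be standard Brownian motion and put $X(u)=e^{-u/2}B(e^u)$. This is a stationary Markov process with standard normal margins and correlation $e^{-|u-v|/2}$. Write $\phi$ for the standard normal density.

\begin{lemma}[Gaussian exceedance counts]
\label{lem:gauss}
Let $0<\eta\le1/4$. Take finitely many real pairs $(u_i,x_i)$, put $h_i=\max(1,x_i)$, and suppose that
\begin{equation}
 |u_i-u_j|\ge\eta/\min(h_i,h_j)^2\qquad(i\ne j).
 \label{eq:separated}
\end{equation}
For levels with $|y_i-x_i|\le1/h_i$, let $Y=\sum_i\ind\{X(u_i)\ge y_i\}$ and $\lambda=\E Y$. Then:
\begin{enumerate}
\item[(a)] $\E\binom Yr\le\lambda(C\lambda+C\eta^{-2})^{r-1}$ for every $r\ge1$;
\item[(b)] $\Prb(Y=0)\le C\eta+C/(\lambda\eta^2)$;
\item[(c)] moving each $y_i$ by at most $\delta/h_i$, within its allowed range, changes $\Prb(Y=0)$ by at most $C\delta$.
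\end{enumerate}
\end{lemma}

\begin{proof}
Put $p_i=\barPhi(y_i)$. For $i\ne j$, write $d=|u_i-u_j|$, $\rho=e^{-d/2}$ and $g=\max(h_i,h_j)$. The density of $(X(u_i),X(u_j))$ with respect to $\phi\otimes\phi$ is
\[
 \mathcal K(y,z)=(1-\rho^2)^{-1/2}\exp\Bigl\{\frac{2\rho yz-\rho^2(y^2+z^2)}{2(1-\rho^2)}\Bigr\}.
\]
Let $t_{ij}$ be the norm of this kernel as an operator from $L^2([y_j,\infty),\phi)$ to $L^2([y_i,\infty),\phi)$, and set $t_{ii}=0$. By the Markov property, checkpoints with $u_{i_1}<\cdots<u_{i_r}$ are all exceeded with probability at most
\[
 \sqrt{p_{i_1}}\,t_{i_1i_2}\cdots t_{i_{r-1}i_r}\sqrt{p_{i_r}}.
\]
Hence $\E\binom Yr\le\lambda\|t\|^{r-1}$, where $\|t\|$ is the spectral norm of the symmetric matrix $(t_{ij})$.

Call a pair far if $\rho\le\eta/g^2$, and near otherwise. We have $\mathcal K\le(1-\rho^2)^{-1/2}e^{\rho(y^2+z^2)/2}$. For a standard normal $Z$, the mean of $e^{Z^2/(4h_i^2)}$ given $Z\ge y_i$ is bounded, because $y_i\le2h_i$. Convexity gives $\E(e^{\eta Z^2/h_i^2}\mid Z\ge y_i)\le1+C\eta$. Thus every far pair satisfies
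\[
 t_{ij}\le(1+C\eta)\sqrt{p_ip_j}.
\]

For near pairs, put $a=(1-\rho)/(1+\rho)=\tanh(d/4)$. With respect to Lebesgue measure, the operator has kernel
\[
 \mathcal K(y,z)\sqrt{\phi(y)\phi(z)}=\frac{\exp[-\{a(y+z)^2+(y-z)^2/a\}/8]}{\sqrt{2\pi(1-\rho^2)}}.
\]
The expression in braces is at least $a(y^2+z^2)+(y-z)^2/(2a)$, and $y^2+z^2\ge g^2-2$ on the domain. Young's convolution inequality gives $t_{ij}\le Ce^{-ag^2/8}$.

Fix $i$. For $l\ge0$, put $H=2^{l+1}h_i$ and consider the near indices $j$ with $H/2\le g<H$. By \eqref{eq:separated}, their times are at least $\eta/H^2$ apart and at least $4^{l+1}\eta/H^2$ from $u_i$. If $d\le1$, then $a\ge d/5$, so these indices contribute at most $C\eta^{-1}e^{-c\eta4^l}$ to row $i$. Those with $d>1$ satisfy $d<2\log(H^2/\eta)$. There are at most $CH^4\eta^{-2}$ of them, and each contributes at most $Ce^{-cH^2}$. Summing over $l$, the near part of each row has sum at most $C\eta^{-2}$.

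It follows that $\|t\|\le C\lambda+C\eta^{-2}$, which proves (a). It also follows that $\E\{Y(Y-1)\}\le(1+C\eta)\lambda^2+C\eta^{-2}\lambda$. Chebyshev's inequality proves (b).

For (c) we use Nazarov's argument \cite{nazarov}. Write $X(u_i)=\langle v_i,\xi\rangle$, with $v_i$ linearly independent unit vectors and $\xi$ standard Gaussian. Let $Q(y)$ be the Gaussian measure of the polyhedron $\{\xi:\langle v_i,\xi\rangle\le y_i\text{ for all }i\}$. The outward normal rays from its $i$th facet sweep out a set of measure $\partial_iQ(y)\,\barPhi(y_i)/\phi(y_i)$. These sets are disjoint up to null sets, because the nearest point of a convex set is unique. Since $\barPhi(y_i)/\phi(y_i)\ge c/h_i$, we obtain $\sum_i\partial_iQ(y)/h_i\le C$. The derivatives are nonnegative, and integration along a segment proves (c).
\end{proof}

\subsection{Completion of the proof}

It suffices to treat an arbitrary sequence of laws, boundaries and functions $f$. Fix a small $\eta\le1/16$, and put $\delta=\eta^{1/4}$. We let $m\to\infty$ first and $\eta\downarrow0$ afterward. Define
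\[
 Z_n=D_n/\sqrt n,\qquad R=(k\log\log m)^{1/4},
\]
so that $k/R^2\to\infty$ and $R^2/\log\log m\to\infty$. Note that $\E_\mu f=\E_\nu f$.

\medskip\noindent\emph{Removing extreme heights.}
If $b_n/\sqrt n\le-1/\delta$ for some $n$, Chebyshev's inequality gives $\Prb(E)\ge1-\delta^2$ under both laws, and the comparison holds with error $\delta^2$. Assume that there is no such $n$. For a large constant $C_0$, applying \eqref{eq:max} on dyadic ranges gives, under both laws,
\[
 \Prb\bigl(Z_n>C_0\sqrt{\log\log n}\text{ for some }\ell<n\le m\bigr)
 \le\sum_{j\ge\lfloor\log_2\ell\rfloor}Cj^{-2}+Ce^{-ck}\log m=o(1).
\]
We may therefore discard every time at which $b_n/\sqrt n>C_0\sqrt{\log\log n}$.

\medskip\noindent\emph{Choosing checkpoints.}
Among the remaining times, choose $n_1$ to minimize $b_n/\sqrt n$. Call the minimum $x_1$, put $h_1=\max(1,x_1)$, and remove all times in
\[
 J_1=\{\ell<n\le m:|\log(n/n_1)|\le\eta/h_1^2\}.
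\]
Repeat until no time remains. The pairs $(\log n_i,x_i)$ satisfy \eqref{eq:separated}, and for large $m$ there are at most $(\log m)^2$ of them. Each time removed at step $i$ has $b_n/\sqrt n\ge x_i$. Also $\max_ih_i/\sqrt{n_i}\to0$.

For a set $I$ of checkpoints, put $\lambda_I=\sum_{i\in I}\barPhi(x_i)$ and
\[
 Y_I=\sum_{i\in I}\ind\{Z_{n_i}\ge x_i\},\qquad
 Y_I'=\sum_{i\in I}\ind\{Z_{n_i}\ge x_i-\delta/h_i\}.
\]
We use two elementary inequalities:
\begin{equation}
 \nu(D_n=s)\le C\,\Prb(|B(n)-s|<1),\qquad
 \barPhi(x_i-t/h_i)\le e^{2t}\barPhi(x_i)\quad(t\ge0).
 \label{eq:elementary}
\end{equation}
The first follows from the Stirling bound $\nu(D_n=s)\le Cn^{-1/2}e^{-s^2/(2n)}$. The second holds because the normal hazard rate is at most $2h_i$ to the left of $x_i$.

\medskip\noindent\emph{Comparing the checkpoints.}
Suppose that $\lambda_I\le\eta^{-3}+1$, and let $Y$ be $Y_I$ or $Y_I'$. We claim that
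\begin{equation}
 \E_\mu(f\ind\{Y=0\})-\E_\nu(f\ind\{Y=0\})\longrightarrow0.
 \label{eq:checkpoints}
\end{equation}
Fix $r$, and apply the first bound in \eqref{eq:elementary} to the increments between any $r$ checkpoints. Their joint exceedance probability under $\nu$ is at most $C^r$ times its Gaussian counterpart with each level lowered by $r/\sqrt{n_i}$. For large $m$, the lowered levels are at least $x_i-1/h_i$. Lemma~\ref{lem:gauss}(a) gives
\[
 \limsup_m\E_\nu\binom Yr\le C_\eta^r,
\]
where $C_\eta$ does not depend on $r$.

Given the first $\ell$ signs, the others are $(k-\ell)$-wise independent under $\mu$. A joint exceedance of $r$ checkpoints is then an increasing event in $r$ disjoint sums. Apply Lemma~\ref{lem:few}, multiply by $f$, and average over the first $\ell$ signs. Summing over sets of $r$ checkpoints gives
\[
 \Bigl|\E_\mu\Bigl\{f\binom Yr\Bigr\}-\E_\nu\Bigl\{f\binom Yr\Bigr\}\Bigr|
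 \le o(1)\,\E_\nu\binom Yr+8r(\log m)^{2r}e^{-R^2/2}\longrightarrow0.
\]
The two $f$-weighted laws of $Y$ are thus tight, and each of their moments is bounded. Any pair of subsequential limits has equal binomial moments, bounded by $C_\eta^r$. These limits have a finite exponential moment, so they are equal. This proves \eqref{eq:checkpoints}.

The strong approximation theorem \cite{kmt} couples the independent walk with $B$ so that $D_n-B(n)=O(\log n)$ almost surely. Hence $\max_ih_i|Z_{n_i}-X(\log n_i)|\to0$ in probability. Lemma~\ref{lem:gauss}(b) and (c) now give
\begin{equation}
 \nu(Y_I=0)\le C\eta+\frac{C}{\lambda_I\eta^2}+o(1),\qquad
 \nu(Y_I=0,\ Y_I'>0)\le C\delta+o(1).
 \label{eq:independent}
\end{equation}

If $\sum_i\barPhi(x_i)>\eta^{-3}$, choose $I$ with $\eta^{-3}\le\lambda_I\le\eta^{-3}+1$. Since $\{Y_I>0\}\subseteq E$, equations \eqref{eq:checkpoints} and \eqref{eq:independent} give $\Prb(E)\ge1-C\eta-o(1)$ under both laws. This settles that case. From now on, $I$ contains all the checkpoints and $\lambda_I\le\eta^{-3}$.

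\medskip\noindent\emph{Crossings between checkpoints.}
We have
\begin{equation}
 \{Y_I>0\}\subseteq E\subseteq\{Y_I'>0\}\cup\bigcup_iE_i,
 \qquad
 E_i=\Bigl\{\max_{n\in J_i}Z_n\ge x_i,\ Z_{n_i}<x_i-\frac{\delta}{h_i}\Bigr\}.
 \label{eq:between}
\end{equation}
We bound $\Prb(E_i)$ under an arbitrary $k$-wise independent law. Drop the subscript on $x_i$ and $h_i$, and let $a\le a'$ be the endpoints of $J_i$. Since $|x|\le h/\delta$,
\[
 a'-a\le3\eta a/h^2,\qquad |x|(\sqrt{a'}-\sqrt a)\le\delta\sqrt a/(2h).
\]
Put $\Delta=(h/\sqrt a)\max_{n\in J_i}|D_n-D_a|$. On $E_i$, these inequalities imply $\Delta\ge\delta/4$ and $Z_a\ge x-(\Delta+1)/h$.

By \eqref{eq:max}, $\Prb(\Delta\ge\sqrt{\eta k})\le Ce^{-ck}$. For $0<v\le\sqrt{\eta k}$, apply Lemma~\ref{lem:one} with $d=\ell$ and $\kappa=1$. It majorizes the indicator of $\{Z_a\ge x-(v+2)/h\}$ by a nonnegative polynomial of degree at most $\ell$ in the first $a$ signs. The mean of this polynomial is at most twice the $\nu$-probability of the event. After reweighting by the polynomial and normalizing, the later signs remain $(k-\ell)$-wise independent. Thus \eqref{eq:max} and \eqref{eq:elementary} give
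\[
 \Prb\{Z_a\ge x-(v+2)/h,\ \Delta\ge v\}\le Ce^{2v-cv^2/\eta}\,\barPhi(x).
\]
Sum this bound over $v=\delta/4,\ \delta/4+1,\ldots$, and then over the checkpoints. For small $\eta$,
\[
 \sum_i\Prb(E_i)\le C\eta^{-3}e^{-c/\sqrt\eta}+C(\log m)^2e^{-ck}.
\]
The last term tends to zero. Combining this estimate with \eqref{eq:checkpoints}--\eqref{eq:between}, we obtain in all cases
\[
 \limsup_m|\E_\mu(f\ind_E)-\E_\nu(f\ind_E)|\le C\eta^{1/4}+C\eta^{-3}e^{-c/\sqrt\eta}.
\]
Letting $\eta\downarrow0$ proves the theorem.\qed

\end{document}
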